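# Tracking the Least Risky Arm: Minimax Regret in Terms of Best-Arm Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a non-stationary bandit with $A$ arms and horizon $T$, the distributions may go through $K$ stationary periods while the best arm goes through only $S\ll K$ phases. When arms are ranked by their means, regret $\tilde O(\sqrt{AST})$ is attainable whatever $K$ is. When they are ranked by a non-linear risk measure, existing guarantees pay for every change and are of order $\sqrt{AKT}$ at best. We determine the correct rate up to logarithmic factors. For every Lipschitz risk measure, an algorithm that knows neither $S$ nor $K$ has regret $\tilde O(\sqrt{(AS+K)T})$. Changes that leave the best arm in place therefore do not incur the factor $\sqrt A$. For the conditional value-at-risk at level $\alpha\le 1/2$, the minimax regret is $\tilde\Theta(\min\{T,\sqrt{(AS+K)T/\alpha}\})$. The term in $K$ is unavoidable even with two arms whose risks never change. For the mean-variance criterion, the minimax regret is $\tilde\Theta(\min\{T,\sqrt{AST}+K\})$.

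## I. Introduction

Sequential decisions in finance or medicine are made in environments that move, and they are judged by their bad outcomes as well as by their average. Many of these movements are irrelevant to the decision. The loss distributions of several portfolios can change daily while the safest portfolio stays the same for a year. A good learner should pay little for such changes.

For risk-neutral bandits this is well understood. The rate $\sqrt{AKT}$ for switching bandits [1], [2] can be reached without knowing $K$ [3]. EXP3.S [1] replaces $K$ by the number $S$ of best-arm phases when $S$ is known. Abbasi-Yadkori, György and Lazić [4] and Suk and Kpotufe [5] removed the need to know $S$; see [6] for the adversarial counterpart. All these results use the fact that a single observation is an unbiased estimate of the criterion.

Risk-aware bandits replace the mean by a functional such as the mean-variance [7] or the conditional value-at-risk (CVaR); see the survey [8]. The stationary minimax rate for CVaR is $\sqrt{AT/\alpha}$ [9]. In the non-stationary case, Alami, Mahfoud and Achab [10] give each arm its own change-point detector [11] and feed it by forced exploration. For Bernoulli arms with detectable changes and known $K$, they state a bound with leading term $\sqrt{AKT}$. Bhatt, Fang and Li [12] handle heavy tails with a non-parametric detector, and [13] treats CVaR on convex action sets under a variation budget. These works charge for all distribution changes alike. To our knowledge, it has remained open how far $S$ can replace $K$ for a non-linear risk measure. This paper answers that question.

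Like [10], we rely on continuity of the risk and compare a pooled fit with a split fit on each arm's own samples. We apply this comparison to the risk itself. Below its alarm threshold, the resulting statistic corrects the bias of the empirical risk. Above the threshold, we cap it and do not restart.

Several tools are borrowed. As a bias correction for i.i.d. data, the statistic is the antithetic multilevel Monte Carlo increment [14], [15], which was used for CVaR optimization in [16]. Randomized elimination under drift appears in [17]. Randomly scheduled exploration at several scales, with a restart once all arms are rejected, follows [3]–[5]. The lower bounds use moment matching [18], [19] and a mixing argument like that of [20].

*Notations.* We write $\lesssim$ for inequality up to a universal constant. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$. For a law $\nu$ on $[0,1]$, let $\bar F_\nu(x)=\nu((x,1])$. The Wasserstein distance is $W_1(\nu,\nu')=\int_0^1|\bar F_\nu-\bar F_{\nu'}|$. The risk of the empirical law of $x_1,\dots,x_m$ is written $\rho(x_{1:m})$.

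*Key Contributions.*

- We estimate the cumulative risk of a changing arm at the statistical cost of estimating a cumulative mean, up to logarithms. The added error does not depend on $A$.
- We derive an algorithm with regret $\tilde O(\sqrt{(AS+K)T})$. It assumes nothing about the size or spacing of the changes.
- We prove lower bounds that match our upper bounds up to logarithms, for CVaR and for mean-variance.

## II. A Review on Best-Arm Switches and Risk Measures

### A. Two Measures of Non-Stationarity

Let $A,T\ge2$. Laws $\nu_{a,t}$ on $[0,1]$ are fixed in advance, and the losses $X_{a,t}\sim\nu_{a,t}$ are independent. At round $t$ the learner pulls $A_t$ and sees only $X_{A_t,t}$. Its regret for a risk measure $\rho$ is

$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big(\rho(\nu_{A_t,t})-\min_a\rho(\nu_{a,t})\Big).$$

Let $K-1$ be the number of rounds at which the law of some arm changes. For a fixed arm sequence $u=(u_1,\dots,u_T)$, let $S(u)-1$ be its number of switches and $\mathcal R_T(u)$ its regret. The number of *best-arm phases* is

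$$S=\min\{S(u):\mathcal R_T(u)=0\}\le K.$$

### B. Risk Measures

**Example 1.** A risk measure is $L$-Lipschitz if $|\rho(\nu)-\rho(\nu')|\le LW_1(\nu,\nu')$. This is the class used in [8], [10]. After adding a constant, it takes values in $[0,L]$.

**Example 2.** The CVaR at level $\alpha$ is the mean of the largest $\alpha$-fraction of losses:

$$\mathrm{CVaR}_\alpha(\nu)=\frac1\alpha\int_0^1\min\{\bar F_\nu(x),\alpha\}\,dx.$$

**Example 3.** The mean-variance of a loss is $\mathrm{MV}_\gamma(\nu)=\mathrm{mean}(\nu)+\gamma\,\mathrm{Var}(\nu)$, where $\gamma>0$.

**Remark 1.** Pooling samples across changes estimates the risk of the average law, which can differ greatly from the average risk. One could instead run EXP3.S on empirical risks of batches of $m$ pulls. For a Lipschitz risk, the standard analysis gives $\sqrt{ASTm}+T/\sqrt m+Km$, which is never below $T^{3/4}$. Mean-variance is easier, since two i.i.d. pulls estimate it without bias.

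## III. A Split-Sample Approach to Estimating a Moving Risk

Define $D_0(x_1)=\rho(x_1)$. For $j\ge1$, define the *split statistic*

$$D_j(x_{1:2^j})=\rho(x_{1:2^j})-\tfrac12\rho(x_{1:2^{j-1}})-\tfrac12\rho(x_{2^{j-1}+1:2^j}).$$

A large value signals a change. Our only assumption is a false-alarm bound for this test.

**Assumption 1.** There are known $\sigma>0$ and $\beta\in[\frac12,1]$ such that $\rho$ is $W_1$-continuous with values in $[0,\sigma]$ and, on every i.i.d. sample,

$$\mathbb P\big(|D_j|>\sigma(x2^{-j})^\beta\big)\le9e^{-x}\qquad(j\ge1,\ x>0).$$

**Proposition 1.** Assumption 1 holds with $(\sigma,\beta)$ equal to $(L,\frac12)$ in Example 1, $(5/\sqrt\alpha,\frac12)$ in Example 2, and $(1+\gamma,1)$ in Example 3.

*Proof.* Let $W$ be the $W_1$ distance between the empirical laws of the two halves. The empirical distribution function of $m$ samples deviates uniformly by more than $\epsilon$ with probability at most $2e^{-2m\epsilon^2}$ [21]. Hence $W\le2\sqrt{x2^{-j}}$ except with probability $4e^{-x}$. In Example 1 we have $|D_j|\le LW/2$. In Example 3, $D_j$ is $\gamma/4$ times the squared difference of the two sample means, so $|D_j|\le\gamma W^2/4$.

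For Example 2, let $\bar F_m$ be the empirical survival function of $m$ samples, and put $Y_z=\min\{\bar F_m(z),\alpha\}-\min\{\bar F_\nu(z),\alpha\}$. Chernoff's bound and $\mathrm{kl}(q,p)\ge(q-p)^2/(2\max\{p,q\})$ give

$$\mathbb P(|Y_z|\ge\epsilon)\le2e^{-m\epsilon^2/(2\alpha)}.$$

The case $\bar F_\nu(z)>\alpha$ reduces to $\bar F_\nu(z)=\alpha$ by monotonicity. It follows that $\mathbb Ee^{mY_z^2/(4\alpha)}\le3$.

By Jensen's inequality, the estimation error $Z=\alpha^{-1}\int_0^1Y_z\,dz$ satisfies $\mathbb Ee^{\alpha mZ^2/4}\le3$. So $|Z|\le2\sqrt{x/(\alpha m)}$ except with probability $3e^{-x}$. Apply this to the sample and to its two halves, and use $2(1+\sqrt2)<5$. ∎

In the algorithm and its analysis we divide $\rho$ by $\sigma$, so that $\sigma=1$. Set

$$M=\lceil\log_2T\rceil+3,\qquad\Lambda=4M,\qquad b_j=\min\{1,(\Lambda2^{-j})^\beta\}\le\sqrt{\Lambda2^{-j}}.$$

Then $\Lambda\ge16$ and $e^{-\Lambda}\le2^{-5M}\le(8T)^{-5}$. Let $\bar D_j$ be $D_j$ clipped to $[-b_j,b_j]$, and let $\delta_j(\nu)$ be its mean on an i.i.d. sample from $\nu$.

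**Lemma 1.** For every $\nu$ and $k\ge0$,

$$\Big|\rho(\nu)-\sum_{j=0}^k\delta_j(\nu)\Big|\le8\cdot2^{-k/2}+9ke^{-\Lambda}.$$

*Proof.* The sum $\sum_{j\le k}\mathbb ED_j$ telescopes to $\mathbb E\rho(X_{1:2^k})$, which tends to $\rho(\nu)$ by continuity and bounded convergence. Assumption 1 gives $\mathbb E|D_j|\le(1+\ln9)2^{-j\beta}$, so the terms $j>k$ contribute at most $8\cdot2^{-k/2}$. Since $|D_j|\le1$, clipping changes each mean by at most $9e^{-\Lambda}$. It leaves $D_0$ unchanged. ∎

*Choice of the clipped statistic.* Three properties will be used.

- *It removes bias.* The means of the successive levels add up to the risk.
- *Long batches are cheap.* A batch of $2^j$ pulls contributes $2^j\bar D_j$, whose square is at most $\Lambda2^j$. Up to the factor $\Lambda$, this is the variance of $2^j$ separate pulls.
- *A change does limited damage.* However large it is, it moves that contribution by at most $2^{j+1}b_j$.

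## IV. Tracking the Least Risky Arm

### A. The Split-Probe Algorithm

Group the rounds into $n=\lfloor T/M^2\rfloor$ *frames* of $M^2$ consecutive rounds, and play arbitrarily in the leftover rounds. The positions within a frame are called *lanes* and are indexed by $(k,j)\in\{0,\dots,M-1\}^2$. Put

$$w(x)=2\Lambda^2\sqrt{Ax},\qquad w_I=w(|I|).$$

The frames are divided into *episodes*. Counting from the start of an episode, the consecutive intervals of $2^j$ frames are the *blocks of level $j$*. Those of $A2^k$ frames are the *windows of scale $k$*.

> **Algorithm 1: Probe on a window $I$ of scale $k$**
>
> 1. Make all arms active, with score $0$.
> 2. At the start of each block $B\subseteq I$ of level $j\le k$, draw $a_B$ uniformly from the $N_B$ active arms. Lane $(k,j)$ pulls $a_B$ in every frame of $B$ in which $a_B$ is active.
> 3. At the end of $B$, if all $2^j$ pulls were made, compute $\bar D_j$ on them and add $N_B|B|\bar D_j$ to the score of $a_B$.
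> 4. At the end of every frame, after these additions, remove each arm whose score exceeds the smallest active score by more than $4w_I$.

> **Algorithm 2: Split-Probe**
>
> For episodes $e=1,2,\dots$:
>
> 1. Let $k_e$ be the least $k\ge0$ with $A2^k\ge4n/e$, and let $m_e=A2^{k_e}$.
> 2. Select each window $I$ within the next $m_e$ frames independently, with probability $\pi_I=\sqrt{|I|/m_e}$. Run a separate probe on each selected window. The *top probe*, of scale $k_e$, always runs.
> 3. In each frame, all idle lanes pull the same arm as lane $(k_e,0)$, and their observations are discarded.
> 4. End the episode and its probes once every arm has been removed by at least one of these probes, or after $m_e$ frames, or at frame $n$.

Note that $k_e<M$ and $4n/e\le m_e\le\max\{A,8n/e\}$. Probes running at the same time use different lanes and share no data.

### B. Near-Optimal Regret Bounds

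**Theorem 1 (Upper bound).** Under Assumption 1, for every environment and every arm sequence $u$, Split-Probe satisfies

$$\mathcal R_T\lesssim\sigma\sqrt{A\,S(u)\,T}\,\log^5T+\sigma K^\beta T^{1-\beta}\log^7T+\mathcal R_T(u)\log^3T.$$

In particular, $\mathcal R_T=\tilde O\big(L\sqrt{(AS+K)T}\big)$ for every $L$-Lipschitz risk measure.

For instance, take $A=K=\sqrt T$ and $S=1$. The bound $\sqrt{AKT}$ is then linear in $T$, whereas Theorem 1 gives $\tilde O(T^{3/4})$. Since $u$ is arbitrary, switches between nearly tied arms need not be counted either.

**Theorem 2 (Lower bounds).** Let $1\le S\le K\le T$, $\alpha\in(0,\frac12]$ and $\gamma\in(0,2]$. For every algorithm, each of the following holds in some environment with at most $K$ stationary periods and at most $S$ best-arm phases.

1. For $\mathrm{CVaR}_\alpha$, $\ \mathcal R_T\gtrsim\min\{T,\sqrt{KT/\alpha}\}/\log^2(2K)$. Here the CVaR of every arm is constant in time, and the bound holds even if all losses are observed.
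2. For $\mathrm{MV}_\gamma$, $\ \mathcal R_T\ge\gamma^3(K-1)/128$.
3. For $\mathrm{CVaR}_\alpha$, $\ \mathcal R_T\gtrsim\min\{T,\sqrt{AST/\alpha}\}$. For $\mathrm{MV}_\gamma$, $\ \mathcal R_T\gtrsim\min\{T,\sqrt{AST}\}$.

**Corollary 1 (Minimax rates).** Over this class of environments, the minimax regret is

$$\tilde\Theta\Big(\min\Big\{T,\sqrt{(AS+K)T/\alpha}\Big\}\Big)\quad\text{for }\mathrm{CVaR}_\alpha,$$

$$\tilde\Theta\Big(\min\big\{T,\sqrt{AST}+K\big\}\Big)\quad\text{for }\mathrm{MV}_\gamma\text{ with }\gamma\text{ fixed}.$$

Both rates are attained without knowing $S$ or $K$.

The corollary follows from Proposition 1, the two theorems, and the boundedness of both risks.

### C. Forced Exploration & Choice of $\pi_I$

Episode $e$ costs about $\theta_e=w(m_e)$. The selection probabilities are chosen so that

$$\theta_e\pi_I=w_I.\tag{1}$$

A probe rejects an arm that loses a large enough multiple of $w_I$ on its window. By (1), a bad arm is therefore caught after losing about $\theta_e$. Conversely, misleading a probe takes an estimation error of about $w_I$, and that probe runs only with probability $\pi_I$. So the expected cost of needless restarts is comparable to the error that causes them.

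### D. Proof Sketch

*Step 1: Accuracy of the scores.* A score estimates the cumulative risk of its arm up to $w_I$, plus a term due to blocks that contain a change. Over the whole horizon, these terms total $\tilde O(K^\beta T^{1-\beta})$.

*Step 2: Cost of the episodes.* An episode ends early only if the comparator switches or a probe is misled. We bound $\sum_e\theta_e$ using (1).

*Step 3: Regret within an episode.* Every probe does nearly as well as an arm that survives until the episode's last frame. That arm has small regret, since otherwise a probe would have removed it.

### E. Detailed Proofs

In this subsection, $S$ stands for $S(u)$. If $AS>n$, then $T<M\sqrt{AST}$ and there is nothing to prove. So assume $AS\le n$.

#### 1) Reduction to frames

Let $\nu_a^s$ be the law of arm $a$ in the first round of frame $s$. Put $r_s(a)=\rho(\nu_a^s)$ and $g_s(a)=r_s(a)-\min_{a'}r_s(a')\in[0,1]$. For a set $J$ of frames, write $r(J,a)$ and $g(J,a)$ for the sums over $s\in J$.

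Call a frame or block *unsteady* if some law changes within it. At most $K_0=\min\{K,n\}$ frames are unsteady. Hence

$$\mathcal R_T\le M^2(1+K_0)+\mathbb E\sum_{s\le n}\ \sum_{\text{lanes}}g_s(\text{arm pulled}).\tag{2}$$

Let $v_s$ minimize $g_s$ among the arms that $u$ uses in frame $s$. Then $v$ has at most $S-1$ switches, and $M^2\sum_sg_s(v_s)\le\mathcal R_T(u)+M^2K_0$.

Given the start of an episode, define for any interval $J$ of subsequent frames

$$c(J)=\sum_{j<M}\ \sum_{\substack{B\subseteq J\text{ unsteady}\\ \text{of level }j}}2|B|b_j,\qquad d(J)=c(J)+\sum_{s\in J}g_s(v_s).$$

Both functions are deterministic given that start. They are monotone, and superadditive over disjoint intervals.

Let $E_e$ be the set of frames of episode $e$, and let $\tau_e$ be its last frame. Write $I_s$ for the part of a window $I$ up to frame $s$. Summing over all windows of the episode, selected or not, gives

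$$\sum_Id(I_{\tau_e})\le M\,d(E_e).\tag{3}$$

The blocks of a given level that lie inside their episodes are disjoint. So, surely,

$$\sum_ed(E_e)\le C:=2\sum_{j<M}\min\{K2^j,n\}\,b_j+\sum_sg_s(v_s).$$

Since $\min\{x,y\}\le x^\beta y^{1-\beta}$, each term of the first sum is at most $\Lambda K^\beta n^{1-\beta}$. Therefore

$$M^2C\lesssim M^4K^\beta T^{1-\beta}+\mathcal R_T(u).\tag{4}$$

For the analysis, generate the whole table $(X_{a,t})$ in advance. At the start of each episode, generate the internal randomness of a probe for every window. The behaviour of a probe is then defined whether or not it is selected or interrupted.

#### 2) Accuracy of the scores

Let $\hat L_s(a)$ be the score of $a$ after the additions of frame $s$.

**Lemma 2.** There is an event $\mathcal E_1$, of probability at least $1-2ATe^{-\Lambda}$, on which the following holds. For every probe $I$, every frame $s$ in which it runs, and every arm $a$ active in that frame,

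$$|\hat L_s(a)-r(I_s,a)|\le w_I+c(I_s).$$

*Proof.* Fix a probe of scale $k$, a level $j\le k$ and an arm $a$. Let $\bar D_B(a)$ be the clipped statistic of the table entries of arm $a$ in lane $(k,j)$ during block $B$. Along the blocks of level $j$, the variables

$$Y_B=\mathbb I\{a\text{ active at the start of }B\}\,|B|\,\Big(N_B\mathbb I\{a_B=a\}\bar D_B(a)-\mathbb E\bar D_B(a)\Big)$$

are martingale differences. They satisfy $|Y_B|\le R:=2A\sqrt{\Lambda2^j}$. Each has conditional variance at most $A\Lambda2^j$, for a total of at most $V:=A\Lambda|I|$.

By Freedman's inequality [22], all partial sums are at most $\sqrt{2V\Lambda}+\frac23R\Lambda$ in absolute value, except with probability $2e^{-\Lambda}$. At most $M$ probes start in any frame. A union bound over starting frames, scales, levels and arms defines $\mathcal E_1$. Using $\sqrt{A|I|}=A2^{k/2}$, the deviations of all levels add up to at most

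$$\big(\sqrt2M\Lambda+4.6\Lambda^{3/2}\big)\sqrt{A|I|}\le1.6\Lambda^2\sqrt{A|I|}.$$

It remains to compare $r(I_s,a)$ with $\sum_B|B|\,\mathbb E\bar D_B(a)$, where the sum is over the blocks completed by frame $s$. Replace each term by $\sum_{s'\in B}\delta_j(\nu_a^{s'})$. This changes nothing on a steady block, and it changes the total by at most $c(I_s)$.

The completed blocks containing a frame $s'\in I_s$ have levels $0,\dots,j(s')$ for some $j(s')\le k$. For each $j<k$, at most $2^j$ frames have $j(s')=j$, because they lie in the first half of the unfinished block of level $j+1$. By Lemma 1, the remaining error is at most

$$8\sum_{j<k}2^{j/2}+8|I|2^{-k/2}+9M|I|e^{-\Lambda}\le19\sqrt{A|I|}.$$

Since $1.6\Lambda^2+19\le2\Lambda^2$, the lemma follows. ∎

#### 3) What a probe guarantees

In episode $e$, some arm is not removed by any probe before frame $\tau_e$. Call it the *survivor* $a_e^\dagger$. It is active whenever a probe of that episode runs.

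For a probe $I$ with active set $\mathcal A_s$ in frame $s$, define

$$U_I=\sum_{s\in I_{\tau_e}}\frac1{|\mathcal A_s|}\sum_{a\in\mathcal A_s}g_s(a).$$

**Lemma 3.** On $\mathcal E_1$, every probe $I$ of episode $e$ has the following properties.

(a) Let $s\in I_{\tau_e}$. If $v$ is constant on $I_s$ and $d(I_s)\le w_I$, then the arm $v_s$ has not been removed by the end of frame $s$.

(b) Under the same conditions, every arm with $g(I_s,a)>8w_I$ has been removed by the end of frame $s$.

(c) $U_I\le M\big(g(I_{\tau_e},a_e^\dagger)+7w_I+2d(I_{\tau_e})\big)$.

*Proof.* By Lemma 2, the score difference of two active arms is within $2w_I+2c(I_s)$ of the difference of their values $g(I_s,\cdot)$.

For (a), the score of $v_s$ exceeds any active score by at most $2w_I+2d(I_s)\le4w_I$. The same holds at all earlier frames, since $d$ is monotone.

For (b), if $a$ is still active in frame $s$, then

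$$\hat L_s(a)-\hat L_s(v_s)\ge g(I_s,a)-2w_I-2d(I_s)>4w_I.$$

For (c), an arm active in frame $s$ passed the comparison with $a_e^\dagger$ at frame $s-1$, unless $s$ is the first frame of $I$. The sum of its gaps while active is therefore at most $1+g(I_{\tau_e},a_e^\dagger)+6w_I+2c(I_{\tau_e})$. While the $i$-th longest-lived arm is active, we have $|\mathcal A_s|\ge i$. Conclude with $w_I\ge1$ and $\sum_{i\le A}1/i\le M$. ∎

Call a window within the $n$ frames *clean* if $v$ is constant on it and $d(I)\le w_I$. Call it *heavy for $a$* if $g(I,a)>8w_I$.

For each episode and each arm $a$, list the clean windows that are heavy for $a$, in order of their last frames. This list is determined at the start of the episode. Let $\mathcal E_2$ be the event that, in every such list, each initial part containing no selected window has $\sum\pi_I\le\Lambda$. For one list this fails with probability at most $e^{-\Lambda}$. Thus $\mathcal E=\mathcal E_1\cap\mathcal E_2$ satisfies

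$$\mathbb P(\mathcal E^c)\le3ATe^{-\Lambda}\le T^{-3}.$$

#### 4) Cost of the episodes

Let $Q$ be the number of episodes and let $\Theta=\sum_{e\le Q}\theta_e$. Since $m_e\ge4n/Q$,

$$w(nQ)\le\Theta/2.\tag{5}$$

**Lemma 4.** $\mathbb E\Theta\le15w(nS)+2MC$.

*Proof.* We distinguish three kinds of episodes.

First, consider those that last the full $m_e$ frames. Their lengths add up to at most $n$. By Cauchy–Schwarz and (5), they contribute at most $\Theta/2$.

Second, consider the last episode and those containing a switch of $v$. There are at most $S$ of them. Since $m_e$ is non-increasing and

$$\sum_{e\le S}\sqrt{m_e}\le S\sqrt A+2\sqrt{8nS}\le7\sqrt{nS},$$

they contribute at most $7w(nS)$.

In any other episode, $v$ is constant and its arm is removed. On $\mathcal E_1$, Lemma 3(a) then gives a selected window with $d(I_{\tau_e})>w_I$. Let $\xi_I$ indicate that $I$ is selected. The contribution of such an episode is at most

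$$\sum_I\theta_e\,\xi_I\,\mathbb I\{d(I_{\tau_e})>w_I\}.$$

Condition on the past, the table, the internal randomness of the probes, and all selections other than $\xi_I$. Selecting $I$ only adds removals, so it can only decrease $\tau_e$. The indicator is therefore non-increasing in $\xi_I$, and replacing the factor $\xi_I$ by $\pi_I$ can only increase the expectation. By (1) and (3), the expected total over all episodes is at most

$$\mathbb E\sum_e\sum_Iw_I\,\mathbb I\{d(I_{\tau_e})>w_I\}\le\mathbb E\sum_eM\,d(E_e)\le MC.$$

It follows that $\mathbb E[\Theta\,\mathbb I_{\mathcal E}]\le14w(nS)+2MC$. Finally, $\Theta\le n\,w(8n)\le6\Lambda^2T^2$ always, so $\mathcal E^c$ contributes at most $w(nS)$. ∎

#### 5) Regret of the survivors

**Lemma 5.** On $\mathcal E$, $\ \sum_eg(E_e,a_e^\dagger)\lesssim w(nS)+M\Theta+MC$.

*Proof.* Fix $e$ and let $a=a_e^\dagger$. Every window $J$ satisfies

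$$g(J,a)\le8w_J+16\sum_{I\subseteq J\text{ heavy for }a}w_I.\tag{6}$$

This is immediate if $J$ is not heavy, which includes all windows of scale $0$. If $J$ is heavy, apply (6) inductively to its two halves. Their first terms add up to at most $16w_J$.

Cut $E_e\setminus\{\tau_e\}$ into pieces at the switches of $v$. A piece $P$ is a disjoint union of at most two windows of each scale and fewer than $2A$ other frames. These windows have $\sum w_J\le7w(|P|)$. The other frames cost at most $\min\{|P|,2A\}\le w(|P|)$.

Now consider the heavy windows contained in the pieces. The clean ones end before $\tau_e$. By Lemma 3(b), no clean heavy window ending before $\tau_e$ was selected. So $\mathcal E_2$ and (1) bound their total $\sum w_I$ by $\Lambda\theta_e$. The remaining heavy windows have $w_I<d(I)$, so (3) bounds their total by $Md(E_e)$. Using (6),

$$g(E_e,a)\le1+57\sum_Pw(|P|)+16\Lambda\theta_e+16M\,d(E_e).$$

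Over all episodes there are at most $S+Q$ pieces, of total length at most $n$. Hence $\sum_Pw(|P|)\le w(nS)+\Theta/2$, by Cauchy–Schwarz and (5). Sum over $e$ and use $Q\le\Theta$. ∎

#### 6) Proof of Theorem 1

The draw $a_B$ affects the scores only at the end of $B$. Given the past, it is therefore independent of the active sets during $B$, and of whether the episode is running in each frame of $B$. Also $N_B\ge|\mathcal A_s|$ for $s\in B$. So the pulls that a probe makes in one lane cost at most $U_I$ in expectation.

A probe uses at most $M$ lanes, and at most $M^2$ idle lanes copy the top probe. The last term of (2) is thus at most

$$\mathbb E\sum_e\Big(M\sum_{I\text{ selected}}U_I+M^2U_{\mathrm{top}}\Big).$$

The quantity inside the expectation never exceeds $2T$, so $\mathcal E^c$ contributes at most $1$.

On $\mathcal E$, apply Lemma 3(c). Windows of one scale are disjoint. At each scale, $\sum_I\pi_Iw_I=\theta_e$. With (3), Lemma 5 and Lemma 4, the display is

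$$\lesssim M^3\,\mathbb E\Big[\mathbb I_{\mathcal E}\sum_eg(E_e,a_e^\dagger)+\Theta+C\Big]\lesssim M^4w(nS)+M^5C.$$

Since $n\le T/M^2$, we have $w(nS)\lesssim M\sqrt{AST}$. Inserting (4) and returning to (2) gives

$$\mathcal R_T\lesssim M^5\sqrt{AST}+M^7K^\beta T^{1-\beta}+M^3\mathcal R_T(u).$$

Restoring the scale $\sigma$ proves the theorem. ∎

## V. Environments That Hide the Best Arm

We now prove Theorem 2.

### A. Constant CVaR, Changing Laws

We build laws $P_0,\dots,P_{2N}$ whose probabilities are quadratic in the index, while their CVaR depends only on its parity. Let

$$N=\lceil\log_2K\rceil+3,\qquad m=\lceil T/K\rceil,\qquad h=\frac1{18}\min\Big\{\sqrt{\frac{\alpha}{mN}},\frac\alpha N\Big\}.$$

For $i\in\{0,\dots,2N\}$, give $P_i$ the following masses.

| Point | Mass |
|---|---|
| $0$ | $1-\alpha-h(2N-1-i)$ |
| $l/(2N)$, for $1\le l<N$ | $2h$ |
| $1/2$ | $\alpha/2+h\big(1-i-i^2/(4N)\big)$ |
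| $1$ | $\alpha/2+hi^2/(4N)$ |

The masses add up to one, and they are positive because $Nh\le\alpha/18$.

*The risk depends only on the parity.* On the $N$ intervals of length $1/(2N)$ that make up $[0,\frac12)$, the survival function takes the values $\alpha+h(2l-1-i)$, for $l=N,\dots,1$. On $[\frac12,1)$ it equals $\alpha/2+hi^2/(4N)\le\alpha$. Since $\sum_{l=1}^N(i+1-2l)_+=\lfloor i^2/4\rfloor$,

$$\mathrm{CVaR}_\alpha(P_i)=\frac34+\frac h{2N\alpha}\Big(\frac{i^2}4-\Big\lfloor\frac{i^2}4\Big\rfloor\Big)=\frac34+\epsilon\,\mathbb I\{i\text{ odd}\},\qquad\epsilon=\frac h{8N\alpha}.$$

*The parity cannot be detected.* Draw $i$ from $\mathrm{Binomial}(2N,\frac12)$ conditioned to be even, and then draw $m$ samples from $P_i$. Call their joint law $\mathbb Q_{\rm even}$, and define $\mathbb Q_{\rm odd}$ likewise.

Write $dP_i/dP_0=1+f_i$. At each point, $f_i$ is a polynomial of degree at most two in $i$. Under $P_0$ it has mean zero. Only three masses depend on $i$, and each of them is at least $\alpha/2$ under $P_0$. So

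$$\|f_i\|^2_{L^2(P_0)}\le\frac2\alpha\big((2Nh)^2+(3Nh)^2+(Nh)^2\big)=\frac{28N^2h^2}\alpha=:\chi.$$

Our choice of $h$ gives $e\,m\chi/N\le1/4$. The density of $\mathbb Q_{\rm even}-\mathbb Q_{\rm odd}$ with respect to $P_0^{\otimes m}$ is

$$\sum_{H\subseteq\{1,\dots,m\}}\ 2^{1-2N}\sum_{i=0}^{2N}(-1)^i\binom{2N}i\prod_{t\in H}f_i(x_t).$$

The inner sum annihilates polynomials in $i$ of degree below $2N$, so the terms with $|H|<N$ vanish. The other terms are orthogonal in $L^2(P_0^{\otimes m})$, and each has norm at most $2\chi^{|H|/2}$. The squared norm of the density is therefore at most

$$4\sum_{k\ge N}\binom mk\chi^k\le4\sum_{k\ge N}\Big(\frac{e\,m\chi}N\Big)^k\le\frac{16}3\,4^{-N}.$$

Hence the total variation distance between $\mathbb Q_{\rm even}$ and $\mathbb Q_{\rm odd}$ is at most $2^{1-N}$.

*The environments.* Divide time into $K$ periods of length at most $m$, and draw indices independently for every period and arm. Under the first prior, arm 1 gets even indices and arm 2 gets odd ones. Under the second prior, the roles are exchanged. Any further arm always has loss $1$.

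In every realization, all CVaR values are constant in time, and every suboptimal pull costs at least $\epsilon$. The laws of the whole loss table under the two priors are within $2K\cdot2^{1-N}\le\frac12$ in total variation.

Let $T_1$ be the number of pulls of arm 1. The two average regrets add up to at least

$$\epsilon\,(T-\mathbb E_1T_1+\mathbb E_2T_1)\ge\epsilon T/2.$$

So some fixed environment has regret at least $\epsilon T/4\gtrsim\min\{T,\sqrt{KT/\alpha}\}/N^2$. This proves part 1.

### B. Mean-Variance

Let $P$ be Bernoulli$(\frac12)$ and let $P'$ be the point mass at $\frac12+\frac\gamma4$. They have the same mean-variance, and that of $(P+P')/2$ is larger by $\gamma^3/64$.

Choose a good arm uniformly at random. In each of the first $K-1$ rounds, give it law $P$ or $P'$ according to an independent fair coin. Give all other arms the law $(P+P')/2$ in these rounds. Afterwards, give every arm the law $P$.

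The good arm is always optimal, and the observations are independent of its identity. So it is missed with probability at least $\frac12$ in each of the first $K-1$ rounds. This proves part 2.

### C. The Cost of Best-Arm Switches

This part is the standard argument of [1], with the scaling in $\alpha$ of [9]. Take $S$ phases of length $m=\lfloor T/S\rfloor$, keeping the last laws for any remaining rounds. Let $\delta=\frac17\min\{\alpha,\sqrt{\alpha A/m}\}$. In each phase, an independently and uniformly chosen arm is Bernoulli$(\alpha/2-\delta)$, and the others are Bernoulli$(\alpha/2)$.

We have $\mathrm{kl}(\alpha/2,\alpha/2-\delta)\le6\delta^2/\alpha$. Condition on the earlier phases, and compare with a phase in which all arms are Bernoulli$(\alpha/2)$. By Pinsker's and Jensen's inequalities, the expected number of pulls of the chosen arm is at most

$$\frac mA+m\sqrt{\frac{3\delta^2m}{\alpha A}}\le\frac{3m}4.$$

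Every other pull costs $\delta/\alpha$ in CVaR. The regret is thus at least $Sm\delta/(4\alpha)\gtrsim\min\{T,\sqrt{AST/\alpha}\}$.

For mean-variance, use the same environments with $\alpha=\frac12$. The map $p\mapsto p+\gamma p(1-p)$ has slope at least $1$ on $[0,\frac14]$, so every other pull costs at least $\delta$. This proves part 3. ∎

## VI. Limitations & Future Work

*Logarithmic factors.* The powers of $\log T$ are large and have not been optimized. The gain over $\sqrt{AKT}$ appears when both $A$ and $K/S$ exceed a power of $\log T$. We report no experiments, and a practical version should share samples between lanes.

*Scope of the model.* The losses are bounded, and $T$, $\sigma$ and $\beta$ are known. The laws are fixed in advance. Lemma 4 uses this essentially, since it requires that changes cannot be aimed at the selected windows.

*Arbitrary comparators.* Theorem 1 multiplies $\mathcal R_T(u)$ by a polylogarithmic factor. This costs nothing when $u$ follows the best arm. We do not know whether the same rate holds with factor one for every $u$.

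## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[2] A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.

[3] P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.

[4] Y. Abbasi-Yadkori, A. György and N. Lazić. A new look at dynamic regret for non-stationary stochastic bandits. arXiv:2201.06532.

[5] J. Suk and S. Kpotufe. Tracking most significant arm switches in bandits. *COLT*, 2022.

[6] M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

[7] A. Sani, A. Lazaric and R. Munos. Risk-aversion in multi-armed bandits. *NeurIPS*, 2012.

[8] V. Y. F. Tan, Prashanth L.A. and K. Jagannathan. A survey of risk-aware multi-armed bandits. *IJCAI*, 2022.

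[9] K. Wang, N. Kallus and W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. *ICML*, 2023.

[10] R. Alami, M. Mahfoud and M. Achab. A risk-averse framework for non-stationary stochastic multi-armed bandits. arXiv:2310.19821.

[11] R. Alami, O. Maillard and R. Féraud. Restarted Bayesian online change-point detector achieves optimal detection delay. *ICML*, 2020.

[12] S. Bhatt, G. Fang and P. Li. Piecewise stationary bandits under risk criteria. *AISTATS*, 2023.

[13] S. Wang et al. Risk-averse learning with non-stationary distributions. arXiv:2404.02988.

[14] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[15] J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

[16] D. Levy, Y. Carmon, J. Duchi and A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020.

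[17] R. Allesiardo, R. Féraud and O. Maillard. The non-stationary stochastic multi-armed bandit problem. *Int. J. Data Sci. Anal.*, 2017.

[18] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.

[19] T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

[20] J. Suk and A. Agarwal. When can we track significant preference shifts in dueling bandits? *NeurIPS*, 2023.

[21] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

[22] D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
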